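# PAC Learning under Mixtures of Marginals: Two Components Decide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning guarantees assume that the input distribution lies in a known family, while training sets are usually pooled from several sources. We determine when a concept class that is PAC learnable under a family remains learnable under its mixtures. We first give a class that is learnable from one example, but for which no learner beats random guessing under mixtures of two components. This class also refutes the metric entropy conjecture of Benedek and Itai for convex families. Our main result is that two components are the only obstruction: learnability under mixtures of two components implies learnability under mixtures of any fixed number $k$.

We then find the exact worst-case cost. Suppose two components can be handled with $d/\varepsilon^\alpha$ examples. For $k\ge3$, the cost is $\Theta(dk^{\alpha+1}/\varepsilon^{\alpha})$ if training examples reveal their source, and $\Theta(dk^{\alpha+1}\log k/\varepsilon^{\alpha+1})$ otherwise. For proper learners, in contrast, no finite number of components decides the matter. Finally, the sample complexity is either bounded in $k$ or grows at least as $\sqrt{k}$, and this gap is sharp.

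## I. Introduction

Distribution-free learning requires finite VC dimension. A standard way to go beyond it is to assume that the marginal distribution of the inputs belongs to a known family $\mathcal P$. This model goes back to Benedek and Itai [1].

Such an assumption may be reasonable for each hospital, device or sub-population that contributes data. The pooled data, however, follow a *mixture* of members of $\mathcal P$, which need not belong to $\mathcal P$. Does learnability survive pooling, and at what cost?

Positive answers are known under extra structure. Kulkarni and Vidyasagar [2] proved closure under finite unions of families. They also treated convex hulls of families that are uniformly absolutely continuous with respect to finitely many fixed measures. Mansour, Mohri and Rostamizadeh [3] combine predictors for the individual sources when the source densities are known. Blanc, Lange, Strassle and Tan [4] lift learners to mixtures whose components lie in the cells of a simple partition, such as a decision tree. For density estimation, closure holds without extra structure [5]. To our knowledge, the supervised question for arbitrary families has remained open. We settle it in this paper.

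**Definition I.1 (Learning under mixtures).** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $\mathcal P$ be a family of distributions on $\mathcal X$. Let $\mathcal P_k$ consist of all mixtures $M=\sum_{j=1}^k a_jD_j$ with $D_j\in\mathcal P$. Let $\mathcal P_\infty=\bigcup_k\mathcal P_k$ be the convex hull. Define
$$R_k(n)=\inf_A\ \sup_{h\in\mathcal H,\ M\in\mathcal P_k}\mathbb E\,M\big(A(S)\ne h\big),\qquad m_k(\varepsilon)=\min\{n:R_k(n)\le\varepsilon\},$$
where $S$ consists of $n$ independent points from $M$, labeled by $h$. We call $\mathcal H$ *learnable under* $\mathcal P_k$ if $R_k(n)\to0$.

By Markov's inequality, this agrees with the usual $(\varepsilon,\delta)$ notion of learnability. Learners may be randomized and may output any classifier. A *proper* learner must output a member of $\mathcal H$.

We write $R_k^{\rm id}$ and $m_k^{\rm id}$ for the same quantities when each training example carries the index $j$ of its component. The test point never carries an index.

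### A. Summary of Contributions

**Learnability with mixtures.** In Section II we show that learnability under $\mathcal P_1$ does not imply learnability under $\mathcal P_2$. On the other hand, learnability under $\mathcal P_2$ implies learnability under every $\mathcal P_k$ with $k<\infty$. For proper learning, each additional component gives a strictly stronger requirement.

**Sample complexity with mixtures.** In Section III we bound the cost of passing from two components to $k$, with and without source indices. A single class attains both bounds, up to constants, for all $k\ge3$ and all small $\varepsilon$.

**Mixtures with many components.** In Section IV we show that growth slower than $\sqrt k$ already forces learnability under the whole convex hull. The rate $\sqrt k$ does occur.

### B. Other related work

Benedek and Itai [1] conjectured that $\mathcal H$ is learnable under a family whenever its covering numbers are bounded uniformly over that family. Dudley, Kulkarni, Richardson and Zeitouni [6] refuted this with a non-convex family of product measures. The conjecture does hold for families that are totally bounded, or have an interior point, in total variation [2]. Other closure properties of the model are studied in [7], and its general structure in [8]–[10].

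Several of our tools have known origins. Enumerating the assignments of examples to components and then validating is the method of [5]; see also [8]. Our rule for combining classifiers is related to one-versus-one multiclass classification [11], although our pairs are pairs of sources rather than of labels. Proposition II.3 uses the heterogeneity measure and the total variation comparison of [12]. Section IV uses the birthday bound [13] and secret sharing [14].

*Notation:* We write $[r]=\{1,\dots,r\}$ and use natural logarithms. Constants hidden by $\lesssim$, $\gtrsim$ and $\Theta$ depend at most on the exponent $\alpha$. For a linear subspace $V\subseteq\mathbb R^N$, $G_V$ is the standard Gaussian distribution on $V$, and $\Phi_V=G_V\otimes G_{V^\perp}$. The symbol $\bot$ denotes a dummy point whose label is always $0$. All concepts and learners are assumed measurable.

## II. Learnability with Mixture Marginals

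### A. One component does not suffice

Let $\mathcal X$ be the disjoint union of the spaces $\mathbb R^N$, $N\ge2$. Let $V$ range over the hyperplanes through the origin in these spaces. Take $\mathcal P=\{G_V\}$, and let $\mathcal H$ consist of the indicators $\mathbf 1_V$ and the two constant functions.

**Theorem II.1.** *For this problem:*

1. *$R_1(1)=0$, and a proper learner achieves this.*
2. *$R_2(n)=1/2$ for every $n$.*
3. *For every $M\in\mathcal P_\infty$, the class $\mathcal H$ has an $\varepsilon$-cover of size at most $2+1/\varepsilon$ in the distance $M(h\ne h')$.*

**Corollary II.2.** *PAC learnability is not closed under mixtures. Moreover, uniformly bounded covering numbers do not imply learnability even for a convex family of marginals.*

Some guarantee survives when the components are similar. Following [12], call a mixture $M$ *$\gamma$-heterogeneous* if $\|D_j-M\|_{TV}\le\gamma$ for every $j$. Let $R_{k,\gamma}$ be the minimax error over such mixtures of $k$ components.

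**Proposition II.3.** *If $\mathcal H$ is learnable under $\mathcal P$, then $\lim_nR_{k,\gamma}(n)\le\gamma$ for every finite $k$. For every $k\ge2$ and $\gamma\le1/2$, some such problem attains equality.*

### B. Two components suffice

In Theorem II.1, the learner can find a good classifier for each source. What it cannot do is tell which source produced the test point. Classifiers for *pairs* of sources make this unnecessary.

Train a classifier $g_{ij}=g_{ji}$ on the examples from sources $i$ and $j$. Call $i$ *unanimous at $x$* if $g_{ij}(x)$ has the same value for all $j\ne i$. Two unanimous indices $i,i'$ must have the same value, because they share $g_{ii'}$. Predict this value, or predict $0$ if no index is unanimous.

**Proposition II.4.** *Let $2\le k<\infty$. For a weight vector $a$, put $a_{ij}=a_i+a_j$ and let $B_{ij}\sim\mathrm{Bin}(n,a_{ij})$. Then*
$$R_k^{\rm id}(n)\le\sup_a\sum_{i<j}a_{ij}\,\mathbb E R_2(B_{ij}).\tag{1}$$
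*Moreover, for every $n'\ge1$,*
$$R_k(n+n')\le2R_k^{\rm id}(n)+\frac{2n\log k}{n'}.\tag{2}$$

**Theorem II.5.** *For every $\mathcal H$, $\mathcal P$ and $2\le k<\infty$, the class $\mathcal H$ is learnable under $\mathcal P_k$ if and only if it is learnable under $\mathcal P_2$.*

*Remark II.6.* The proof applies unchanged to arbitrary label sets. The learner in (1) makes $\binom k2$ calls to the learner for two components. The learner in (2) takes exponential time.

The combined classifier need not belong to $\mathcal H$. This cannot be repaired.

**Theorem II.7.** *For every $k\ge1$, some class is properly learnable under $\mathcal P_k$ but not under $\mathcal P_{k+1}$, for a suitable family $\mathcal P$.*

All proofs are in the Appendix.

## III. Sample Complexity with Mixture Marginals

For $d,\alpha\ge1$, call a problem *$(d,\alpha)$-pairwise learnable* if
$$R_2(n)\le\Big(\frac d{n+1}\Big)^{1/\alpha}\qquad\text{for all }n\ge0.$$
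Thus $d/\varepsilon^\alpha$ examples suffice for two components.

**Theorem III.1.** *Every $(d,\alpha)$-pairwise learnable problem satisfies, for $k\ge2$ and $\varepsilon\in(0,1)$,*
$$m_k^{\rm id}(\varepsilon)\le\frac{dk^{\alpha+1}}{\varepsilon^\alpha},\qquad m_k(\varepsilon)\lesssim\frac{dk^{\alpha+1}\log k}{\varepsilon^{\alpha+1}}.$$

**Theorem III.2.** *For every $d\ge6$ and $\alpha\ge1$, there is a $(d,\alpha)$-pairwise learnable problem such that, for all $k\ge3$ and $\varepsilon\le2^{-13}$,*
$$m_k^{\rm id}(\varepsilon)\gtrsim\frac{dk^{\alpha+1}}{\varepsilon^\alpha},\qquad m_k(\varepsilon)\gtrsim\frac{dk^{\alpha+1}\log k}{\varepsilon^{\alpha+1}}.$$

**Discussion.** Consider the usual realizable rate, $\alpha=1$. One might expect $k$ sources to cost $kd/\varepsilon$ examples. The worst-case cost is $k^2d/\varepsilon$ even with source indices, because small conflicts between pairs of sources add up. Hiding the indices costs a further factor $(\log k)/\varepsilon$, because information visible in each source can cancel in the mixture. In particular, a third component can raise the cost from $d/\varepsilon$ to $d/\varepsilon^2$, although the labels are noiseless.

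### A. Coupled problems

The difficulty in proving Theorem III.2 is that *every* concept must be learnable under *every* pair of marginals. It is easier to build examples in which the allowed marginals depend on the concept.

**Definition III.3 (Coupled problem).** A coupled problem has a finite domain $Z\ni\bot$ and a finite parameter set $\Sigma$. Each $\sigma\in\Sigma$ has a concept $f_\sigma$ with $f_\sigma(\bot)=0$, and a family $\mathcal Q_\sigma$ of distributions on $Z$ that contains the point mass $\delta_\bot$. The adversary chooses $\sigma$ and a mixture of $k$ members of $\mathcal Q_\sigma$, and labels the data by $f_\sigma$. Let $\rho_k(n)$ and $\rho_k^{\rm id}(n)$ be the resulting minimax errors.

The next result embeds coupled problems into the standard model at almost no cost.

**Proposition III.4.** *Take countably many coupled problems, indexed by $b$, together with integers $n_b$ and tolerances $\tau_b>0$. There is a single pair $(\mathcal H,\mathcal P)$ such that, for all $k$ and $n$,*
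$$R_k(n)\le\sup_b\rho_{k,b}(n)+\frac1{n+1},$$
*and, for all $k$, $b$ and $n\le n_b$,*
$$R_k(n)\ge\rho_{k,b}(n)-\tau_b,\qquad R_k^{\rm id}(n)\ge\rho^{\rm id}_{k,b}(n)-\tau_b.$$

The embedding attaches to each point a tag drawn from $\Phi_V$, where the dimension of $V$ encodes $\sigma$. Two tags reveal whether they come from the same subspace. In high dimension, however, even many tags reveal almost nothing about $\sigma$.

## IV. Mixtures with Many Components

Theorem II.5 does not extend to $k=\infty$. For example, let $\mathcal P$ consist of the point masses on $\mathbb N$. Every class is then learnable under each finite $\mathcal P_k$, while learnability under $\mathcal P_\infty$ requires finite VC dimension. The growth of $m_k$ tells us exactly when the convex hull is learnable.

**Theorem IV.1.** *Every problem satisfies $R_\infty(n)\le R_k(n)+n(n+1)/(2k)$. Consequently, exactly one of the following holds.*

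1. *$\mathcal H$ is learnable under $\mathcal P_\infty$, and $\sup_km_k(\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *There is $\varepsilon_0>0$ such that $m_k(\varepsilon)\ge\sqrt{2\varepsilon_0k}-1$ for all $k$ and all $\varepsilon\le\varepsilon_0$.*

*Moreover, some problem of the second kind has $m_k(\varepsilon)\lesssim(\sqrt k+\log(1/\varepsilon))/\varepsilon$.*

---

# Appendix

We argue as if the infima over learners are attained. Otherwise, one adds an arbitrarily small slack. We repeatedly use two elementary bounds:
$$p(1-p)^n\le\frac1{n+1},\qquad \mathbb E\frac1{B+1}\le\frac1{(n+1)a}\quad\text{for }B\sim\mathrm{Bin}(n,a).\tag{3}$$
By Markov's inequality, the second gives $\Pr[B<t]\le t/((n+1)a)$ for integers $t\ge1$. Lemmas D.1 and D.2 are proved at the end.

## Appendix A. Proofs for Learnability

### A. Proof of Theorem II.1

Every concept is almost surely constant under every $G_V$. Returning the constant function that agrees with one example proves the first claim.

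For the second claim, take independent uniformly random hyperplanes $V_0,V_1$ in $\mathbb R^N$, where $N-1\ge2(n+1)$. Let $M=(G_{V_0}+G_{V_1})/2$ and $h=\mathbf 1_{V_1}$.

Generate the training set and the test point as follows. Draw a tuple of $n+1$ points from each of $G_{V_0}$ and $G_{V_1}$, and draw fair bits $Y_1,\dots,Y_{n+1}$. Take the $t$-th point from tuple $Y_t$. Its label is $Y_t$ almost surely.

Apply Lemma D.2(a) with dimensions $N-1$ and $N$. Each of the two independent tuples is within $\sqrt{(n+1)/(N-1)}$, in total variation, of a tuple of independent standard Gaussians in $\mathbb R^N$. For such tuples, $Y_{n+1}$ is independent of everything the learner sees. Hence
$$R_2(n)\ge\frac12-2\sqrt{\frac{n+1}{N-1}}.$$
Let $N\to\infty$. Random guessing gives the reverse inequality.

For the third claim, the intersection of two distinct hyperplanes is null under every member of $\mathcal P$, and hence under $M$. So at most $1/\varepsilon$ hyperplanes have mass greater than $\varepsilon$. Their indicators and the two constants form a cover. ∎

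### B. Proof of Proposition II.3

Some component $D$ has weight at least $1/k$. Run the learner for $\mathcal P$ on each of the $2^n$ subsets of the first $n$ examples. One subset consists exactly of the examples drawn from $D$. By (3), its classifier has expected $D$-error at most $R_1(t)+tk/(n+1)$, for every $t$. Its $M$-error is larger by at most $\gamma$.

Select the candidate with the least empirical error on $n^2$ fresh examples. By Hoeffding's inequality, this adds $O(n^{-1/2})$ to the expected error. Let $n\to\infty$ and then $t\to\infty$.

For equality, use the concepts $\mathbf 1_V$ and the marginals $(1-2\gamma)\delta_\bot+2\gamma G_V$. Under one such marginal, the label is almost surely constant away from $\bot$. Thus $R_1(n)\le1/(n+1)$. An equal mixture of two such marginals is $\gamma$-heterogeneous. The preceding proof, applied to its part of mass $2\gamma$, gives minimax error at least $\gamma$. ∎

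### C. Proof of Proposition II.4 and Theorem II.5

Let $g$ be the combined classifier of Section II-B. Suppose $g_{ij}(x)=h(x)$ for some $i$ and all $j\ne i$. Then $i$ is unanimous with value $h(x)$, so $g(x)=h(x)$. Therefore, for every $i$,
$$\{g\ne h\}\subseteq\bigcup_{j\ne i}\{g_{ij}\ne h\}.$$
Put $M_{ij}=(a_iD_i+a_jD_j)/a_{ij}\in\mathcal P_2$, ignoring pairs of weight zero. Then
$$M(g\ne h)\le\sum_ia_i\sum_{j\ne i}D_i(g_{ij}\ne h)=\sum_{i<j}a_{ij}M_{ij}(g_{ij}\ne h).$$
Given their number $B_{ij}$, the examples used to train $g_{ij}$ are independent draws from $M_{ij}$. Taking expectations proves (1).

For (2), run the learner that uses indices on the first $n$ examples, once for each of the $k^n$ assignments of indices. The true assignment gives expected error at most $R_k^{\rm id}(n)$. Now apply Lemma D.1 with the remaining $n'$ examples.

Finally, $\sum_{i<j}a_{ij}=k-1$ and $R_2$ is nonincreasing. So (1) and (3) give, for every $t\ge1$,
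$$R_k^{\rm id}(n)\le(k-1)R_2(t)+\binom k2\frac t{n+1}.$$
If $R_2\to0$, then $R_k^{\rm id}\to0$, and (2) with $n'=n^2$ gives $R_k\to0$. The converse follows from $\mathcal P_2\subseteq\mathcal P_k$. ∎

### D. Proof of Theorem II.7

Say that tags $(u,v)$ and $(u',v')$ in $\mathbb R^N\times\mathbb R^N$ *match* if $\langle u,v'\rangle=\langle u',v\rangle=0$.

**Lemma A.1.** *Two tags drawn from $\Phi_V$ always match. If $V'\ne V$, then $\Phi_{V'}(V\times V^\perp)=0$, and independent tags from $\Phi_V$ and $\Phi_{V'}$ almost surely do not match.*

*Proof.* The first claim is immediate. If $V'\not\subseteq V$, then almost surely $u'\notin V$, and hence $\langle u',v\rangle\ne0$ almost surely. Otherwise $V\not\subseteq V'$. Then almost surely $v'\notin V^\perp$, and hence $\langle u,v'\rangle\ne0$ almost surely. ∎

Let $\mathcal X$ be the disjoint union of the blocks $[k+1]\times\mathbb R^{2q}\times\mathbb R^{2q}$, for $q\ge1$. The marginals in block $q$ are $\delta_i\otimes\Phi_V$, with $i\in[k+1]$ and $\dim V=q$.

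For a point $x$, let $E_x$ be the set of points in its block with the same first coordinate and a matching tag. The class $\mathcal H$ contains two kinds of concepts:

- indicators of unions of at most $k$ sets $E_x$;
- indicators $h_V$ of the sets $[k+1]\times V\times V^\perp$.

A linear subspace has measure $0$ or $1$ under a centered Gaussian. So each concept is almost surely constant on each component. By Lemma A.1, almost surely two sampled points satisfy $x'\in E_x$ exactly when their component distributions coincide.

Under $\mathcal P_k$, choose one positive example $x$ from each observed positive component, and output the union of the sets $E_x$. This learner is proper and errs only on unobserved components. By (3), its expected error is at most $k/(n+1)$.

Under $\mathcal P_{k+1}$, take $q>n$ and a uniformly random $V$. Use the target $h_V$ and the equal mixture of $\delta_i\otimes\Phi_V$ over $i\in[k+1]$. All labels are $1$. A union of $k$ sets $E_x$ has error at least $1/(k+1)$, and $h_{V'}$ has error $1$ unless $V'=V$.

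Given the sampled tags $(u_t,v_t)$, rotation invariance shows that $V$ is the span of the $u_t$ plus a uniformly random $(q-n)$-dimensional subspace of a fixed $2(q-n)$-dimensional space. This law has no atoms, so the learner outputs $h_V$ with probability zero. Every proper learner therefore has worst-case error at least $1/(k+1)$. ∎

## Appendix B. Proofs for Sample Complexity

### A. Proof of Theorem III.1

Jensen's inequality and (3) give
$$\mathbb ER_2(B_{ij})\le\Big(\frac d{(n+1)a_{ij}}\Big)^{1/\alpha}.$$
The $\binom k2$ numbers $a_{ij}$ have mean $2/k$. By (1) and concavity,
$$R_k^{\rm id}(n)\le\Big(\frac d{n+1}\Big)^{1/\alpha}\binom k2\Big(\frac2k\Big)^{1-1/\alpha}\le k\Big(\frac{kd}{n+1}\Big)^{1/\alpha}.$$
This proves the first bound. For the second, use (2) with $n=\lfloor dk(4k/\varepsilon)^\alpha\rfloor$ and $n'=\lceil4n\log k/\varepsilon\rceil$. ∎

### B. Proof of Proposition III.4

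*Construction.* The domain is a disjoint union with one block for each $b$. Fix $b$, and identify its parameter set with $\{1,\dots,|\Sigma|\}$. Choose an integer $q\ge2(n_b+1)$ such that
$$2|\Sigma|\sqrt{(n_b+1)/q}\le\tau_b.$$
Put $N=2q+|\Sigma|$. The block is $Z\times\mathbb R^N\times\mathbb R^N$.

For each $\sigma$ and each subspace $V$ of dimension $q+\sigma$, put into $\mathcal H$ the concept
$$h_V(z,u,v)=f_\sigma(z)\,\mathbf 1[u\in V,\ v\in V^\perp],$$
extended by zero outside the block. Put into $\mathcal P$ the distributions $Q\otimes\Phi_V$ for all $Q\in\mathcal Q_\sigma$. Tags in different blocks are declared not to match.

*Upper bound.* Let the target be $h_V$, with block $b$ and parameter $\sigma$. Define $\psi(z,u,v)=z$ if the point lies in block $b$ and its tag lies in $V\times V^\perp$. Set $\psi=\bot$ elsewhere. Then $h_V=f_\sigma\circ\psi$.

By Lemma A.1, $\psi$ maps each member of $\mathcal P$ to a member of $\mathcal Q_\sigma$. Indeed, components with a different block or subspace are mapped to $\delta_\bot$. So a learner that knew $b$ and $\psi$ could achieve error $\rho_{k,b}(n)$.

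Suppose the sample contains a positive example. This example identifies $b$, and almost surely it was drawn from a component with subspace $V$. By Lemma A.1, matching against its tag almost surely computes $\psi$ on every training point and on the test point. In this case we imitate the learner above.

If there is no positive example, predict $0$. This adds at most $p(1-p)^n\le1/(n+1)$ to the error, where $p=M(h_V=1)$.

*Lower bound.* Let $A$ be a learner for $(\mathcal H,\mathcal P)$, and let $n\le n_b$. We build a learner for problem $b$. It draws a uniformly random subspace $V_0$ of dimension $q+1$. It attaches independent tags from $\Phi_{V_0}$ to the training points and the test point, and returns the prediction of $A$.

Let the true parameter be $\sigma$ and the true mixture be $M$. Replace $V_0$ by a uniformly random $V$ of dimension $q+\sigma$. By Lemma D.2(b), this changes the law of the tags by at most $\tau_b$ in total variation. After the replacement, and given $V$, the data are drawn from $M\otimes\Phi_V\in\mathcal P_k$ and labeled by $h_V$.

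Thus the new learner's error is at most the worst-case error of $A$, plus $\tau_b$. Source indices, if present, are passed to $A$ unchanged. ∎

### C. Proof of Theorem III.2

We build one coupled problem for each $k\ge3$ and $\theta\in\{1/8,1/16,\dots\}$. Put
$$r=\lceil k/2\rceil,\qquad\ell=\lfloor k/2\rfloor,\qquad L=\Big\lfloor\frac d2\Big(\frac\ell{2\theta}\Big)^\alpha\Big\rfloor,\qquad T=rL.$$
Note that $r\ge2$ and $L\ge12$.

*Construction.* The domain consists of $\bot$, the *keys* $(s,v)\in[L]\times[r]$, and the *grid points*
$$(i,j,s,y)\in[r]\times[\ell]\times[L]\times\{0,1\}^r.$$
We call $i$ the row of a grid point and $j$ its column.

A parameter is a tuple $\pi=(\pi_1,\dots,\pi_L)$ of permutations of $[r]$. Its concept is $f_\pi(i,j,s,y)=y_{\pi_s(i)}$ on grid points, and $0$ elsewhere. The family $\mathcal Q_\pi$ contains $\delta_\bot$ and the following distributions.

- **Row source $i$.** With probability $1-\theta$, output the key $(s,\pi_s(i))$ for a uniform $s$. Otherwise, output a uniform positive grid point in row $i$.
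- **Column source $j$.** With probability $1-\theta$, output $\bot$. Otherwise, output a uniform negative grid point in column $j$.

*Two components are easy.* Predict $0$ off the grid. Predict $1$ at $(i,j,s,y)$ exactly when both of the following hold:

1. The sample contains a positive example in row $i$.
2. The sample contains no negative grid point in column $j$, or it contains a key $(s,v)$ with $y_v=1$.

If the mixture has no row source, the error is zero. If it has no column source, errors occur only in rows from which no positive example was observed. By (3), these contribute at most $2/(n+1)$.

It remains to consider row source $i$ with weight $w$, mixed with column source $j$. Every observed key then has the form $(s,\pi_s(i))$. An error requires one of three events:

- The test point is positive, and no positive example was observed.
- The test point is a negative grid point, and no negative grid point was observed.
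- The test point is positive, lies in column $j$, and the key for its index $s$ was not observed.

The first two events each have probability at most $1/(n+1)$. The third has probability
$$\frac{w\theta}\ell\Big(1-\frac{w(1-\theta)}L\Big)^n\le\frac\theta\ell\min\Big\{1,\frac{2L}{n+1}\Big\}\le\frac\theta\ell\Big(\frac{2L}{n+1}\Big)^{1/\alpha}.$$
By the choice of $L$,
$$\rho_2(n)\le\frac2{n+1}+\frac12\Big(\frac d{n+1}\Big)^{1/\alpha}.\tag{4}$$

*Information in a mixture of $k$ components.* Draw $\pi$ uniformly. Give each row source weight $1/(2r)$ and each column source weight $1/(2\ell)$. Let $U$ be the uniform distribution on the grid. Each $\pi_s$ is a permutation, and exactly half of the grid points with given $(i,j,s)$ are positive. So the mixture is
$$M=\frac{1-\theta}2\,\delta_\bot+\frac{1-\theta}2\,\mathrm{Unif}(\text{keys})+\theta U,$$
which does not depend on $\pi$. Only the labels of grid points carry information about $\pi$. Hence
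$$I(\pi;S)\le n\theta\log2.\tag{5}$$

With source indices, compare one observation with the following reference law. Keep the law of the index, and make the key uniform. For a grid point, make $y$ uniform while keeping the label dictated by the source. This law does not depend on $\pi$, and the likelihood ratio is at most $\max\{r,2\}=r$. Hence
$$I(\pi;S^{\rm id})\le n\log r.\tag{6}$$

*From information to error.* Let $\Delta(\pi,\pi')$ count the pairs $(s,i)$ with $\pi_s(i)\ne\pi'_s(i)$. Then
$$U(f_\pi\ne f_{\pi'})=\frac{\Delta(\pi,\pi')}{2T}.$$
There are $(r!)^L\ge r^{T/2}$ parameters. The binary entropy of $1/32$ is less than $0.21$ bits, so a ball of radius $T/32$ contains at most
$$2^{0.21T}r^{T/32}\le r^{T/4}$$
parameters. Each such ball therefore has prior mass at most $r^{-T/4}$.

We use Fano's inequality in the following form [15]. If every ball has prior mass at most $\beta$, then an estimate lies within that radius of the truth with probability at most $(I+\log2)/\log(1/\beta)$. Here $I$ is the mutual information between the parameter and the data. If $I\le T\log r/16$, every estimator $\hat\pi$ therefore satisfies
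$$\Pr[\Delta(\hat\pi,\pi)\le T/32]\le\frac14+\frac4T\le\frac12.$$

Given the learner's output $g$, let $\hat\pi$ minimize $U(g\ne f_{\hat\pi})$. If $U(g\ne f_\pi)\le1/128$, the triangle inequality gives $\Delta(\hat\pi,\pi)\le T/32$. Thus $\mathbb E\,M(g\ne f_\pi)\ge\theta/256$. By (5) and (6),
$$\rho_k(n)\ge\frac\theta{256}\ \text{ for }n\le\frac{T\log r}{16\theta},\qquad\rho_k^{\rm id}(n)\ge\frac\theta{256}\ \text{ for }n\le\frac T{16}.\tag{7}$$

*Completing the proof.* Apply Proposition III.4 to all these problems, with $n_b=\lceil T\log r/\theta\rceil$ and $\tau_b=\theta/512$. By (4),
$$R_2(n)\le\frac3{n+1}+\frac12\Big(\frac d{n+1}\Big)^{1/\alpha}.$$
If $n+1\ge d$, the right side is at most $(d/(n+1))^{1/\alpha}$, because $d\ge6$ and $\alpha\ge1$. If $n+1<d$, the required bound is trivial. So the problem is $(d,\alpha)$-pairwise learnable.

Given $k\ge3$ and $\varepsilon\le2^{-13}$, choose the power of two $\theta$ with $2^9\varepsilon<\theta\le2^{10}\varepsilon$. In the two ranges of (7), the error after embedding is at least $\theta/512>\varepsilon$. Therefore
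$$m_k^{\rm id}(\varepsilon)\ge\frac T{16},\qquad m_k(\varepsilon)\ge\frac{T\log r}{16\theta}.$$
Finally, $T\gtrsim dk^{\alpha+1}/\varepsilon^\alpha$ and $\log r\ge\frac12\log k$. ∎

## Appendix C. Proofs for Many Components

### A. Proof of Theorem IV.1

*The inequality.* Let $M=\sum_ja_jD_j\in\mathcal P_\infty$. Draw $J_1,\dots,J_k$ independently from $a$, and put $M'=\frac1k\sum_tD_{J_t}\in\mathcal P_k$.

To draw $n+1$ points from $M'$, first draw $n+1$ uniform positions in $[k]$. They are distinct except with probability at most $n(n+1)/(2k)$. Given that they are distinct, and averaging over the $J_t$, the points are independent draws from $M$. Applying the learner for $\mathcal P_k$ to data from $M$ proves the inequality.

*The dichotomy.* If $R_\infty\to0$, the first alternative holds. Otherwise, put $\varepsilon_0=\frac12\lim_nR_\infty(n)>0$. If $R_k(n)\le\varepsilon_0$, then $n(n+1)\ge2\varepsilon_0k$. This gives the second alternative.

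*Sharpness.* For each $b\ge1$, define a coupled problem with $\Sigma=\mathbb F_2^b$ and domain $\{\bot\}\cup[b]\cup(\{0,1\}\times\mathbb F_2^b)$. Let $f_\sigma(t)=\sigma_t$ on $[b]$, and let $f_\sigma=0$ elsewhere. The family $\mathcal Q_\sigma$ consists of $\delta_\bot$ and the distributions
$$Q_y=\tfrac12\mathrm{Unif}[b]+\tfrac14\delta_{(0,y)}+\tfrac14\delta_{(1,y+\sigma)},\qquad y\in\mathbb F_2^b.$$
We call the last two atoms the *shares* of $Q_y$. Apply Proposition III.4 with $n_b=b$ and $\tau_b=1/b$.

The uniform mixture of the $Q_y$ does not depend on $\sigma$. For a uniform $\sigma$, the label of each unobserved point of $[b]$ is a fair bit. Hence $R_\infty(n)\ge\frac14(1-n/b)-1/b$ for all $b\ge n$, and the convex hull is not learnable.

Now consider a mixture of $k$ members of $\mathcal Q_\sigma$. Let $a_1,\dots,a_k$ be the weights of its components other than $\delta_\bot$, padded with zeros, and let $w$ be their sum. From $n$ examples, form a list containing the zero function and $f_{y+y'}$ for every observed pair $(0,y),(1,y')$. The list has at most $n^2+1$ members. It contains $f_\sigma$ if some component has produced both of its shares. Let $p$ be the probability that none has.

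First suppose the sample size is Poisson with mean $n/2$. Put $x_j=na_j/8$ and $x=\sum_jx_j=nw/8$. The share counts are independent, so the failure probability is
$$\prod_j\big(1-(1-e^{-x_j})^2\big)\le\prod_je^{-x_j}(1+x_j)\le e^{-x}(1+x/k)^k\le\exp\Big(-\frac{x^2}{2(k+x)}\Big).$$
The last step uses $t-\log(1+t)\ge t^2/(2(1+t))$.

The failure probability decreases with the sample size, and the Poisson size is at most $n$ with probability at least $1/2$. So $p$ is at most twice the bound above. The zero function has error at most $w$, so the best candidate has expected error at most
$$wp\le\frac{16}n\,x\exp\Big(-\min\Big\{\frac{x^2}{4k},\frac x4\Big\}\Big)\le\frac{32\sqrt k}n.$$
Lemma D.1, with $n$ fresh examples, and Proposition III.4 give
$$R_k(2n)\le\frac{64\sqrt k+2\log(n^2+1)+1}n.$$
The claimed bound on $m_k$ follows. ∎

## Appendix D. Additional Technical Lemmas

**Lemma D.1 (Validation).** *Given $K$ classifiers with errors $p_1,\dots,p_K$, select one with the least empirical error on $n$ independent examples. Its expected error is at most $2\min_ip_i+2(\log K)/n$.*

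*Proof.* Let $\hat p_i$ be the empirical errors. Then
$$\mathbb Ee^{n(p_i/2-\hat p_i)}=e^{np_i/2}\big(1-(1-e^{-1})p_i\big)^n\le1.$$
By Jensen's inequality, $\mathbb E\max_i(p_i/2-\hat p_i)\le(\log K)/n$. The selected classifier has expected empirical error at most $\min_ip_i$. Adding the two bounds proves the claim. ∎

**Lemma D.2 (Tags hide the dimension).** *Let $V$ be a uniformly random $p$-dimensional subspace of $\mathbb R^N$. Given $V$, draw $(u_t,v_t)_{t\le n}$ independently from $\Phi_V$. Compare this experiment for two dimensions $p,p'\ge q\ge2n$.*

*(a) The laws of $(u_t)_{t\le n}$ are within $|p-p'|\sqrt{n/q}$ in total variation.*

*(b) If also $N-p,N-p'\ge q$, the laws of $(u_t,v_t)_{t\le n}$ are within $2|p-p'|\sqrt{n/q}$.*

*Proof.* These laws are invariant under the orthogonal group, which acts transitively on tuples with a given Gram matrix. So the conditional law of a tuple given its Gram matrix does not depend on $p$. It suffices to compare Gram matrices.

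In (a), the Gram matrix is Wishart with $p$ degrees of freedom. In (b), it is block diagonal, with independent Wishart blocks having $p$ and $N-p$ degrees of freedom. Thus (b) follows by applying the Wishart bound below twice.

Bartlett's decomposition [16] writes an $n\times n$ Wishart matrix with $p$ degrees of freedom as $CC^\top$, where $C$ is lower triangular with independent entries. The entries below the diagonal are standard Gaussian, and $C_{tt}^2\sim\chi^2_{p-t+1}$.

Put $s=|p-p'|$. The Hellinger affinity of $\chi^2_\nu$ and $\chi^2_{\nu+s}$ is
$$\frac{\Gamma(\nu/2+s/4)}{\sqrt{\Gamma(\nu/2)\,\Gamma(\nu/2+s/2)}}\ge\exp\Big(-\frac{s^2}{8\nu}\Big)\qquad(\nu\ge2),$$
because $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. All the degrees of freedom here are at least $\max\{2,q/2\}$.

Affinities multiply over independent coordinates. So the two laws of $C$ have affinity $A\ge\exp(-ns^2/(4q))$. Their total variation distance is at most $\sqrt{1-A^2}\le s\sqrt{n/q}$. ∎
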